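# Finding a Local Mean of Three Partitions Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain's Mean Partition Theorem says that every local minimum of the least-squares consensus function is an average of optimally aligned sample partitions. The standard consensus algorithms iterate this condition. We show that solving it is as hard as any polynomial local search problem. Finding a local minimum is PLS-complete already for three soft partitions of two data points, and neither number can be lowered unless PLS = FP. With $\ell$ clusters, it is PLS-hard even to come within distance $\ell^{-4}$ of any partition that satisfies the condition. We give three applications: (i) limits of stopping rules in consensus clustering, (ii) free-support Wasserstein barycenters of three planar point clouds, and (iii) Fréchet means of three persistence diagrams.

## 1 Introduction

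Consensus clustering condenses several partitions of a dataset into one. In the least-squares approach, the result is a mean partition. It minimizes the average squared distance to the sample, each distance being measured after the best relabelling of the clusters.

In practice one settles for a local minimum. Dimitriadou et al. [7] derived a necessary condition of optimality, which Jain [10] sharpened into the Mean Partition Theorem. Algorithms based on this condition alternate between aligning and averaging [7, 9], and Jain proposes them for computing profiles, motifs and stability scores. The same scheme is used for Wasserstein barycenters [5], persistence diagrams [19] and partitioned datasets [15]. Finite termination is known [15, 19]. To our knowledge, it was open whether some local minimum can be found in polynomial time by any method.

Known hardness results do not answer this question. The NP-hardness of sparse barycenters of three planar measures [3] concerns global optima. The results on local solutions of continuous problems in [1, 8, 12] concern general quadratic or smooth objectives. Closest to our work, Brauer [4] and Manthey et al. [14] proved PLS-completeness of swap and flip heuristics for $k$-means in unbounded dimension. Those heuristics evaluate a move by its true gain, whereas an alternating method evaluates it with the mean held fixed. For Lloyd's alternating method, PLS-hardness was conjectured by Roughgarden and Wang [16]; see [4].

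This paper settles the question for mean partitions. For a fixed number $n$ of partitions and a fixed number $m$ of data points, finding a local minimum takes polynomial time if $n\le2$ or $m=1$, and is PLS-complete in every other case. The hardness persists at inverse-polynomial accuracy. We draw three consequences:

1. *Stopping Rules*: Unless PLS = FP, an iteration stopped when its steps become polynomially small need not be near any local minimum.
2. *Wasserstein Barycenters*: Finding a locally optimal barycenter with equally weighted atoms is PLS-complete for three point clouds in the plane.
3. *Persistence Diagrams*: Finding a local Fréchet mean of three diagrams is PLS-hard.

## 2 Background

#### Partitions and Point Clouds

We follow the notation of [10]. Let $\mathcal X$ be the set of non-negative $\ell\times m$ matrices whose columns sum to one. A *partition* $X$ is the orbit of a matrix $\mathbf X\in\mathcal X$ under row permutations, and the members of the orbit are its *representations*. A partition is *hard* if its entries are $0$ or $1$. With the Frobenius norm, the distance between partitions and the *Fréchet function* of a sample $X_1,\dots,X_n$ are
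$$\delta(X,Y)=\min_{\mathbf X\in X,\ \mathbf Y\in Y}\|\mathbf X-\mathbf Y\|,\qquad F_n(Z)=\frac1n\sum_{i=1}^n\delta(X_i,Z)^2 .$$
The same definitions apply to arbitrary real $\ell\times m$ matrices. Their orbits are *point clouds*, that is, multisets of $\ell$ points in $\mathbb R^m$.

#### Stationary Alignments

A *multiple alignment* chooses one representation $\mathbf X_i$ of each $X_i$. Its sum is $\mathbf S=\sum_i\mathbf X_i$ and its mean is $\mathbf S/n$. We call it *stationary* if each $\mathbf X_i$ is in optimal position with the mean, that is, no representation of $X_i$ is closer to the mean. Since permutations preserve norms, this is equivalent to
$$\langle \mathbf P\mathbf X_i-\mathbf X_i,\ \mathbf S\rangle\le0\quad\text{for all } i \text{ and all permutation matrices }\mathbf P. \tag{1}$$
A partition is *stationary* if it is represented by the mean of a stationary alignment. The Mean Partition Theorem [10, Theorem 3.1] states that every local minimum of $F_n$ is stationary.

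The *align-and-average iteration* puts all sample partitions in optimal position with $\mathbf M_k$ and takes their mean as $\mathbf M_{k+1}$.

#### Local Search

An instance of LocalOpt consists of two Boolean circuits
$$\mathrm{next}:\{0,1\}^d\to\{0,1\}^d,\qquad \mathrm{val}:\{0,1\}^d\to\{0,\dots,2^d-1\}.$$
A solution is any $\zeta$ with $\mathrm{val}(\mathrm{next}(\zeta))\le\mathrm{val}(\zeta)$. The class PLS consists of the search problems that reduce to LocalOpt in polynomial time [6, 11]. We write PLS = FP for the statement that all of them can be solved in polynomial time. Numerical inputs are rational and encoded in binary.

## 3 Complexity Theorems for Partitions

This section states the main theorem and the complementary tractable cases. Proofs are in the appendix.

### 3.1 The Hardness Theorem

**Theorem 3.1.** *Fix $n\ge3$ and $m\ge2$. Given $n$ partitions of $m$ data points into $\ell$ clusters, each of the following problems is PLS-complete:*

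1. *Find a local minimum of $F_n$.*
2. *Find a stationary partition.*
3. *Find a partition within distance $\ell^{-4}$ of some stationary partition.*

The proof also works with $m=\ell$, so the convention $\ell\le m$ of [10] does not remove the hardness.

The obstacle to a reduction is the identity
$$\langle\mathbf X_i'-\mathbf X_i,\mathbf S\rangle=\langle\mathbf X_i'-\mathbf X_i,\mathbf S-\mathbf X_i\rangle-\tfrac12\|\mathbf X_i'-\mathbf X_i\|^2,\qquad \mathbf X_i'\in X_i. \tag{2}$$
The first term on the right is proportional to the true gain of realigning $X_i$. Stationarity therefore excludes only those moves whose gain is large compared with their own size. A reduction must turn an exponentially small improvement into such a move.

We do this with chains of registers on increasing scales. A register holds a witness that a better value is attainable. It can be written by weak forces, and once its content is verified, it can write the next register. To realize the registers with three planar clouds, we store bits as loops in horizontal strips of one cloud and in vertical strips of a second. The third cloud pins the clusters to a grid and amplifies forces where loops cross.

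Two ingredients have precedents. Evaluating circuits by geometrically decreasing weights goes back to Krentel [13] and to Schäffer and Yannakakis [17]. Protecting intermediate results by locks, so that large improvements suffice, is in the spirit of Skopalik and Vöcking [18].

### 3.2 The Tractable Cases

The following standard observations delimit Theorem 3.1.

**Proposition 3.2.**

1. *If $n\le2$ or $m=1$, a global minimum of $F_n$ can be found in polynomial time.*
2. *Among its first $\lfloor 2m/\beta^2\rfloor+1$ steps, the align-and-average iteration makes a step of length at most $\beta$.*
3. *On hard partitions, it reaches a stationary partition in $O(mn^2)$ steps.*

Part 1 and Theorem 3.1 together classify all pairs $(n,m)$. Part 3 shows that soft memberships are essential to the theorem.

## 4 Applications of the Hardness Theorem

### 4.1 Stopping Rules

Implementations usually stop when the mean hardly moves. By Proposition 3.2, this happens in polynomial time for every inverse-polynomial threshold. Each iterate is the mean of an alignment and so has polynomial size. Theorem 3.1 therefore gives the following.

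**Corollary 4.1.** *Assume PLS $\ne$ FP. Fix a polynomial $p$ and polynomial-time rules for initialization and tie-breaking. Stop the align-and-average iteration at the first step of length at most $1/p(\text{input size})$. Then on some samples of three partitions, the output is farther than $\ell^{-4}$ from every stationary partition.*

### 4.2 Wasserstein Barycenters

Identify a cloud of $\ell$ points with the measure giving mass $1/\ell$ to each point. Then $W_2^2=\delta^2/\ell$. The free-support barycenter problem with equal weights [5] minimizes $F_n$ over the positions of $\ell$ atoms.

**Corollary 4.2.** *Finding a local minimum of this problem is PLS-complete for three clouds in the plane.*

In contrast, if the number of atoms and their weights are unrestricted, a globally optimal planar barycenter can be computed in polynomial time [2].

### 4.3 Persistence Diagrams

We use coordinates in which the diagonal is the horizontal axis. A persistence diagram is then a finite multiset in the open upper half-plane. A partial matching between two diagrams costs the squared Euclidean distance for each matched pair and the squared height for each unmatched point. The squared distance between the diagrams is the least such cost. Turner et al. [19] gave an algorithm for finding local minima of the resulting Fréchet function.

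**Corollary 4.3.** *Finding a local minimum of the Fréchet function of three persistence diagrams is PLS-hard.*

## 5 Conclusion

Solving the condition of the Mean Partition Theorem is as hard as local search in general, from the smallest nontrivial sample size and dimension onward. This is a worst-case statement: the reduction uses many clusters and memberships of polynomial bit length. Two questions remain: (1) how far the accuracy $\ell^{-4}$ can be relaxed, and (2) which models of cluster ensembles admit fast computation of local minima.

## A Switching Networks

### A.1 Definition

A *switching network* has $N$ bits. Each bit $i$ has a direction, *horizontal* or *vertical*, and a rank $\rho(i)\in\{0,\dots,R\}$. Put
$$Q=1000N,\qquad\lambda_i=Q^{\rho(i)},\qquad w_i=Q\lambda_i^2 .$$
A *state* is a vector $s\in\{0,1\}^N$. The *literals* of bit $i$ are $s_i$ and $1-s_i$. The *force* $\Phi_i(s)$ on bit $i$ is a sum of contributions of three kinds.

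* **Biases.** Each bit has a constant integer contribution $\theta_i$ with $|\theta_i|\le Q^{21}\lambda_i^2$.
* **Links.** A link $i\to j$ joins bits of different directions with $\rho(i)>\rho(j)$. It has an integer strength $|J|\le\lambda_i\lambda_j/4$ and contributes $Js_i$ to $\Phi_j$.
* **Clamps.** Some vertical bits are grouped into disjoint pairs $(t,u)$ with $\rho(u)=\rho(t)+2$. A clamp joins such a pair to a literal $\chi$ of a horizontal bit $i$ with $0\le\rho(i)-\rho(t)\le9$. It has a type $(g,h)\in\{(2,3),(3,2)\}$ and an integer weight $W\in[\lambda_t^2,Q^{20}\lambda_t^2]$. Its output $z$ is $1$, $s_u$ or $0$ according as $g\chi+hs_t$ is greater than, equal to or less than $3$. It contributes $hWz$ to $\Phi_t$ and $\pm gWz$ to $\Phi_i$, with the plus sign if $\chi$ is the literal $s_i$.

Thus $z=s_t\wedge(\chi\vee s_u)$ for type $(2,3)$, and $z=\chi\wedge(s_t\vee s_u)$ for type $(3,2)$.

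We require at least one clamp, and at most one link between any two bits. If $i$ is clamped to $(t,u)$, we require that there is only one such clamp and no link between $i$ and $t$.

A state is *stable* if, for all $i$,
$$\Phi_i\ge w_i\ \Rightarrow\ s_i=1,\qquad\Phi_i\le-w_i\ \Rightarrow\ s_i=0 .$$

### A.2 Gates

Let $\chi,\chi'$ be literals of bits whose direction differs from that of $j$ and whose ranks are at least $\rho(j)+2$. A bias and links can produce each of the forces
$$w_j(2\chi-1),\qquad w_j(2\chi+2\chi'-1),\qquad w_j(2\chi+2\chi'-3).$$
In a stable state, $s_j$ then equals $\chi$, $\chi\vee\chi'$ or $\chi\wedge\chi'$, respectively. We call such a bit a *gate*.

### A.3 Stages

Consider a system of $E$ individually satisfiable constraints on Boolean variables $x_k$. Each constraint has at most three variables, and each variable occurs in some constraint.

A *token* $\alpha$ is a constraint together with one satisfying assignment of its variables, viewed as a set of literals. A token may carry a *guard* $G_\alpha$, which is a literal of a horizontal bit elsewhere in the network. Otherwise $G_\alpha=1$.

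The *code* of an assignment $x$ is the $0/1$-vector marking the tokens whose literals are all true. In a given state, $x$ is a *witness* if it satisfies all constraints and all marked tokens have true guards.

A *stage of level $r$* takes horizontal input bits $y_\alpha$ of rank $r+4$. Its guards must have rank at least $r+21$. We use the same symbol for a bit and its value, and put
$$w=Q^{2r+1},\qquad w'=Q^{2r+11},\qquad w''=Q^{2r+19},\qquad W=Q^{2r+20}.$$
The stage consists of the bits in the table below. Each pair $(t_\alpha,u_\alpha)$ is clamped

* to $y'_\alpha$, with type $(2,3)$, weight $w'$ and output $z'_\alpha$;
* to $f$, with type $(2,3)$, weight $w''$ and output $z''_\alpha$;
* to each literal $\chi\in\alpha$, with type $(3,2)$, weight $W$ and output $z_{\alpha\chi}$.

| Bit | Direction | Rank | Force |
|---|---|---|---|
| $x_k$ | horizontal | $r$ | $\sum\pm(wu_\alpha+3Wz_{\alpha\chi})$ |
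| $t_\alpha$ | vertical | $r$ | $w(2y_\alpha-1)+3w'z'_\alpha+3w''z''_\alpha-2W\big(1-G_\alpha+\sum_{\chi\in\alpha}(1-z_{\alpha\chi})\big)$ |
| $u_\alpha$ | vertical | $r+2$ | gate computing $y_\alpha\vee f$ |
| $y'_\alpha$ | horizontal | $r+5$ | $w'(2z'_\alpha+2f'-3)$ |
| $f'$ | vertical | $r+7$ | gate copying $f$ |
| $f$ | horizontal | $r+9$ | $w''(2\sum_\alpha z''_\alpha-2E+1)$ |

The first sum runs over the tokens $\alpha$ that contain a literal $\chi$ of $x_k$, with the plus sign for positive literals. All biases, links and clamps meet the requirements of Section A.1. We call $f$ the *flag* and $y'$ the *output*. The output has the right rank to feed a stage of level $r+1$.

**Lemma A.1.** *In every stable state the following hold.*

*(a) If $f=1$, then $x$ is a witness and $y'$ is its code.*

*(b) If $y$ is the code of a witness, then $f=1$.*

*Proof.*

**1.** Suppose the guard or a literal of $\alpha$ is false. Then the force on $t_\alpha$ is at most $w+3w'+3w''-2W\le-w$, so $t_\alpha=0$. In particular, each constraint has at most one token with $t_\alpha=1$. Stability also gives $f'=f$, $u_\alpha=y_\alpha\vee f$ and $y'_\alpha=z'_\alpha\wedge f$.

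**2.** Let $f=1$. Stability of $f$ requires $\sum_\alpha z''_\alpha\ge E$. Since $z''_\alpha\le t_\alpha$, every constraint has a token with $t_\alpha=1$. By Part 1, $x$ is a witness with code $t$. All $u_\alpha$ equal $1$, so $y'_\alpha=z'_\alpha=t_\alpha$. This proves (a).

**3.** Let $y$ be the code of a witness $x^*$, and suppose $f=0$. Then $u=y$ and $y'=0$.

If $y_\alpha=0$, then $z'_\alpha=z''_\alpha=0$, so the force on $t_\alpha$ is at most $-w$. Hence $t_\alpha=0$ and all $z_{\alpha\chi}$ vanish. Only tokens with $y_\alpha=1$ therefore exert force on $x_k$. At least one does, and all of them push toward $x^*_k$. Thus $x=x^*$.

If $y_\alpha=1$, we now have $G_\alpha=1$ and $z_{\alpha\chi}=1$ for all $\chi\in\alpha$. The force on $t_\alpha$ is at least $w$, so $t_\alpha=z''_\alpha=1$. The force on $f$ is then $w''$, which contradicts $f=0$. ∎

### A.4 Encoding Local Search

**Proposition A.2.** *From a LocalOpt instance one can construct in polynomial time a switching network, with $N$ and $R$ polynomially bounded, such that in every stable state $d$ designated horizontal bits of rank $R-9$ contain a solution.*

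*Proof.*

**1.** The *trace system* of a circuit of fan-in two has a variable for every wire, a constraint for every gate, and an always-true constraint on every input. Its satisfying assignments are the computation traces. The input of a trace can be read from its code.

Number the binary digits of val by $1,\dots,d$, starting with the least significant. Let $v_1,\dots,v_d$ be bits specified in Part 2. For $j\le d$, form $\mathcal C_j$ from the trace system of val by adding

* the constraint that digit $j$ is $1$;
* for each $i>j$, an always-true constraint on digit $i$, whose tokens "$1$" and "$0$" are guarded by $v_i$ and $1-v_i$.

A witness of $\mathcal C_j$ is thus a trace whose value has leading digits $v_d,\dots,v_{j+1},1$. Let $\mathcal C_{d+1}$ be the trace system of a circuit that tests for a solution, with the added constraint that it accepts.

**2.** For $1\le j\le d+1$, *chain $j$* consists of stages for $\mathcal C_j$ of levels $0,1,\dots,r_j$, each feeding the next. For $j\le d$, let $v_j$ be the flag of the last stage. Put $v=\sum_{j\le d}2^{j-1}v_j$.

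A feedback circuit reads the last flags and last outputs of chains $1,\dots,d$. If $v=0$, it sets $\zeta=0$. Otherwise it reads $\zeta$ from the last output of chain $j_0$, where $j_0$ is least with $v_{j_0}=1$. It feeds each chain $j\le d$ with the code of the trace of val on $\mathrm{next}(\zeta)$. It feeds chain $d+1$ with the code of the trace of the solution test on $\zeta$.

This circuit has polynomial size and does not depend on the numbers $r_j$. By inserting copies, build it from an even number $D$ of layers of gates. The layers alternate in direction, starting with vertical. Give layer $k$ the rank $4+2(D-k)$, and set
$$r_j=2D+12j,\qquad R=r_{d+1}+9 .$$
The inputs of the circuit have rank at least $2D+4$, and its outputs are horizontal of rank $4$. The guards of chain $j$ have rank at least $r_{j+1}+9=r_j+21$. Hence all rank conditions hold. The number of bits does not depend on $Q$, so the weights can be assigned last.

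**3.** Consider a stable state. We have $\mathrm{val}(\zeta)\ge v$. This is trivial if $v=0$, and otherwise follows from Lemma A.1(a) for chain $j_0$.

Suppose $\zeta$ is not a solution. Then $\mathrm{val}(\mathrm{next}(\zeta))>v$. Let $j$ be the most significant digit in which these two numbers differ. Then $v_j=0$, and chain $j$ is fed with the code of a witness. Applying Lemma A.1 along the chain gives $v_j=1$, a contradiction.

Thus $\zeta$ is a solution, and chain $d+1$ is fed with the code of a witness. By Lemma A.1, the bits $x$ of its last stage form a witness of $\mathcal C_{d+1}$. They have rank $R-9$, and their input part is a solution. ∎

## B Geometry of Three Planar Clouds

This section proves the following realization result.

**Proposition B.1.** *From a switching network one can construct, in time polynomial in $N$ and $R$, three planar clouds $A,B,C$ of $\ell$ points each and two points $P_i^0,P_i^1$ for every horizontal bit $i$, such that:*

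1. *$Q^{53}\le\ell\le Q^{55}$, and all points of the clouds have norm at most $T=Q^{R+115}$.*
2. *Every stationary alignment determines a stable state $s$. For every horizontal bit $i$, the point $P_i^{s_i}$ is a row of the sum $\mathbf S$, and all rows of $\mathbf S$ have distance at least $\lambda_i/2$ from $P_i^{1-s_i}$.*

An alignment groups the points into *clusters* $(a,b,c)\in A\times B\times C$ with sums $S=a+b+c$. For a transposition, condition (1) says that any two clusters satisfy
$$\langle S-S',a-a'\rangle\ge0,\qquad\langle S-S',b-b'\rangle\ge0,\qquad\langle S-S',c-c'\rangle\ge0. \tag{3}$$

### B.1 Construction

Put
$$\varepsilon=Q^{-11},\qquad K=Q^{53},\qquad\Omega=Q^{R+24},\qquad\Lambda=Q^{R+114}.$$

**Sites and strips.** Number the horizontal bits $i=1,\dots,N_1$. Number the vertical bits $j=1,\dots,N_2$ so that $u=t+1$ in every pair. The *sites* are the integer points of $[0,2N_2+1]\times[0,5N_1]$.

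Horizontal bit $i$ owns the strip of sites at heights $5i-4,\dots,5i-1$. Vertical bit $j$ owns the strip with abscissas $2j-1,2j$. Every remaining horizontal or vertical grid line is a strip by itself. The *scale* $\lambda$ of a strip is the number $\lambda_i$ or $\lambda_j$ of its owner, or $1$ if it has none. Index horizontal strips upward, and vertical strips rightward, by $\nu=0,1,\dots$.

Each point of $B$ belongs to a horizontal strip, and each point of $C$ to a vertical strip. A point with *nominal position* $(q_1,q_2)$ has the actual position
$$(\xi(q_1),\ \lambda q_2+\nu\Omega)\ \text{ in }B,\qquad(\lambda q_1+\nu\Omega,\ \lambda q_2)\ \text{ in }C .$$
Here $\xi$ is a continuous function depending on the strip, with $\xi(0)=0$. Its slope is $\lambda$, except on the intervals specified for clamps below.

**Loops.** Each bit has a *loop*: a cyclic sequence of sites with one point, called a *bead*, between consecutive sites. Beads of horizontal bits belong to $B$, and those of vertical bits to $C$. Their positions are given nominally.

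The loop of horizontal bit $i$ runs rightward through all sites at height $5i-2$ and returns through all sites at height $5i-3$. These are its upper track, with sign $\sigma=1$, and its lower track, with $\sigma=-1$. On a track of height $r$, the beads are at $(k+\frac12,\ r+\sigma(\frac12-\varepsilon))$. The two beads between the tracks are at the midpoints of their sites.

The loop of vertical bit $j$ runs upward through all sites with abscissa $2j$ and returns at abscissa $2j-1$. Its orientation is reversed if $j$ is the second member $u$ of a pair. Its beads are at midpoints.

**Links.** Consider a link of strength $J$, in either direction, between horizontal bit $i$ and vertical bit $j$. Shift the bead of $j$ at $(2j,5i-\frac32)$ horizontally by $J/(\lambda_i\lambda_j)$. Use the opposite shift if the loop of $j$ is reversed. We call $(2j,5i-2)$ the *link site*.

**Clamps.** Consider a clamp of type $(g,h)$ and weight $W$ between a literal $\chi$ of $i$ and $(t,u)$. Put
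$$\tau=g-h,\quad\mu=\frac{\lambda_t}{12},\quad L=\frac W\mu,\quad U=Q^{21}\lambda_t,\quad\gamma=\frac{h\mu}{2U},\quad e=(\tau,-\gamma).$$
We will use the bounds
$$12\lambda_t\le L\le12Q^{20}\lambda_t,\qquad \gamma L\le\lambda_t/2,\qquad\varepsilon\lambda_i\lambda_u\le\lambda_t^2. \tag{4}$$

The *tie* $g\chi+hs_t=3$ occurs for exactly one value of $(s_i,s_t)$. Choose the upper track of $i$ if $s_i=1$ in the tie, and the lower track otherwise. Let $r$ and $\sigma$ be its height and sign, and let $k=2t$. Define the *probe* $p=(k,r+\sigma)$ and its *helper* $p^\circ=(k+1,r+\sigma)$. Make four changes.

1. In the loop of $i$, replace the site $(k,r)$ by $p$. Move its two adjacent beads to $q^\pm=(k\pm\frac12,\ r+\frac\sigma2)$.
2. In the strip of $i$, give $\xi$ the slope $g\mu$ on $[k-\frac12,k+\frac12]$.
3. Add to this strip a point of $B$ at $q^\circ=q^++(0,\sigma\varepsilon)$.
4. Shift the bead of $t$ at $(k,r+\frac32\sigma)$ horizontally by $\sigma\tau h/12$. Let $c^*$ be its actual position, and add $K$ further copies of it to $C$.

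**Reference points.** For a site $p$ on a horizontal loop, let $b_0(p)$ and $b_1(p)$ be the actual positions of the beads preceding and following it. For a helper, let both be the actual position of $q^\circ$. For any other site, add a *private* point to $B$ with nominal position $p$, and let both be its actual position.

Define $c_0(p),c_1(p)$ in the same way from the vertical loops, with private points at the sites on no vertical loop. Put $\Delta b=b_1-b_0$ and $\Delta c=c_1-c_0$.

At a link site, $\langle\Delta b,\Delta c\rangle=J$. At a probe $p$ with helper $p^\circ$,
$$\Delta b(p)=\pm(\tau g\mu,0),\qquad\Delta c(p)=(\tau h\mu,\lambda_t),\qquad\Delta c(p^\circ)=(0,\lambda_u), \tag{5}$$
with the plus sign if $\chi$ is the literal $s_i$. For the first formula, note that $b_{s_i}(p)$ is the bead $q^+$ in the tie. Leaving the tie value changes $\chi$ by $-\tau$ and moves this point by $(-g\mu,0)$.

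**Storage.** For each clamp, let $\hat b$ be the midpoint of the actual positions of $q^+$ and $q^\circ$. Let $\hat c$ be $c_{s_t}(p)$ for the tie value of $s_t$. Add to $B$, in the strip of $i$, $K$ copies of the point with actual position
$$b^*=\hat b+\hat c-c^*+\sigma U(\tau\gamma,1).$$
Since $e$ is orthogonal to $(\tau\gamma,1)$,
$$\langle e,b^*+c^*\rangle=\langle e,\hat b+\hat c\rangle. \tag{6}$$
If $\sigma\tau=-1$, then $\hat c=c^*$. If $\sigma\tau=1$, the first coordinate of $\hat c-c^*$ is $-h\mu$. In both cases $b^*$ lies $h\mu/2$ to the left of $\hat b$. As $h/2<g$, its nominal abscissa is strictly between $k-\frac12$ and $k+\frac12$. Its nominal height lies beyond the probe, outside the strip. Hence the probe is the unique site of the strip nearest to its nominal position.

**The cloud $A$.** Define offsets $o(p)$ as follows.

* At $(0,5i-2)$, put $o=\theta_i\Delta b/\|\Delta b\|^2$.
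* At $(2j-1,0)$, put $o=\theta_j\Delta c/\|\Delta c\|^2$.
* At a helper, put $o=-\Delta c/2$.
* Elsewhere, put $o=0$.

In the first two cases, the displacement has norm at least half the scale of its bit. Every site contributes to $A$ the point
$$a(p)=\Lambda p+o(p)-b_0(p)-c_0(p).$$
A probe contributes instead the *ladder* of points $a(p)+\kappa\frac LKe$ for $\kappa=0,\dots,K$.

Each cloud has one point per site and $K$ more per clamp, and the same count holds within each strip. The bounds in Proposition B.1(1) follow.

We say that a cluster is *located* at the site of its point of $A$. All nominal positions have norm at most $Q^{22}$, the slopes of $\xi$ are at most the scale, and $\nu\le2N$. Hence, in any alignment, a cluster located at $p$ satisfies
$$\|S-\Lambda p\|\le Q\Omega. \tag{7}$$

### B.2 Rigidity

Fix a stationary alignment. An assignment of the points of a strip to clusters is *tight* if every point is located at a site of that strip nearest to its nominal position. A tight assignment exists: give $b_0(p)$ and $c_0(p)$ to $p$, and give the additional copies to their probes.

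**Lemma B.2.** *The alignment is tight in every strip. All tight assignments of a strip have the same value of $\sum\langle p,b\rangle$, respectively $\sum\langle p,c\rangle$.*

*Proof.* We treat $B$. The proof for $C$ is the same with the coordinates exchanged.

**1.** Suppose some point is located outside its strip. Since the counts agree in every strip, there are two clusters such that the site $p$ lies in a higher strip than $p'$, while $b$ belongs to a lower strip than $b'$. By (7), $S-S'$ has second coordinate at least $\Lambda/2$ and norm at most $Q\Lambda$. Therefore
$$\langle S-S',b'-b\rangle\ge\Lambda\Omega/2-Q\Lambda\cdot2Q^{R+22}>0,$$
which contradicts (3).

**2.** Fix a strip of scale $\lambda$ and index $\nu$. Define $H$ on its sites, up to a constant, by
$$H(k+1,r)-H(k,r)=\xi(k+\tfrac12),\qquad H(k,r+1)-H(k,r)=\lambda(r+\tfrac12)+\nu\Omega .$$
For a point $b$ with nominal position $q$, the function $p\mapsto\langle p,b\rangle-H(p)$ has the increments $\xi(q_1)-\xi(k+\frac12)$ and $\lambda(q_2-r-\frac12)$. By construction, every nonzero increment has absolute value at least $\varepsilon\lambda$. At clamps this uses $\mu/2\ge\varepsilon\lambda_i$.

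The function is thus maximal exactly at the sites nearest to $q$, and smaller by at least $\varepsilon\lambda$ elsewhere. The sum of $H$ over the clusters does not depend on the assignment. So all tight assignments have the same value of $\sum\langle p,b\rangle$, and all others fall short by at least $\varepsilon\lambda$.

By (7), replacing a non-tight assignment by a tight one would increase $\sum\langle S,b\rangle$, with the sums $S$ held fixed, by at least
$$\Lambda\varepsilon\lambda-\ell\cdot Q\Omega\cdot2Q^{22}\lambda\ \ge\ \lambda Q^R(Q^{103}-2Q^{102})>0 .$$
This contradicts (1). ∎

At a probe, $K$ of the $K+1$ clusters must contain $b^*$. We call the remaining one its *main cluster*. At any other site, the only cluster is the main cluster.

**Lemma B.3.** *There is a state $s$ such that the main cluster at each site $p$ contains $b_{s_i}(p)$ and $c_{s_j}(p)$, where $i$ and $j$ own the strips through $p$. The only exception is that, when $s_i$ has the tie value of a clamp, its probe and helper may exchange their points of $B$. The other clusters at a probe contain $b^*$ and $c^*$.*

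In a strip without an owner, the two reference points coincide and the index is immaterial.

*Proof.*

**1.** Private points and copies of $b^*$ have a unique nearest site. Remove them together with the places they fill. The point $q^\circ$ goes to its probe or its helper, so these two sites together receive exactly one bead. Regard them as one site.

Each bead of a horizontal loop can now go only to one of its two neighbours on the loop, because the other nearest sites of $q^\pm$ are filled by private points. A cycle has exactly two perfect matchings, and the one that occurs defines $s_i$. The helper is not nearest to $q^-$, so an exchange is possible only when the bead received is $q^+$.

**2.** In $C$, a probe can receive only copies of $c^*$ and its one other adjacent bead. It therefore receives at least $K$ copies of $c^*$. After these are removed, every vertical loop is again a cycle with two perfect matchings. This defines $s_j$.

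**3.** Suppose a probe receives a bead $c\ne c^*$ that is not in its main cluster. Then one cluster, with sum $S$, contains $b^*$ and $c$. The main cluster, with sum $S'$, contains $c^*$. By the definition of $b^*$, the vector $S-S'$ differs from $(0,\sigma U)$ by at most $2L+5\lambda_t\le3L$. Moreover $c^*-c=\sigma\Delta c(p)$. Thus
$$\langle S-S',c^*-c\rangle\ge U\lambda_t-6L\lambda_t>0,$$
which contradicts (3). ∎

The sum of the main cluster at $p$ is therefore $\Lambda p+\tilde S(p)$, where
$$\tilde S(p)=o(p)+\kappa\tfrac LKe+s_i\Delta b(p)+s_j\Delta c(p)+\eta(p). \tag{8}$$
The ladder term occurs only at probes. The vector $\eta(p)$ vanishes except at a probe and helper that have exchanged their points. There it is vertical, of length $\varepsilon\lambda_i$.

### B.3 Ladders Compute Clamps

**Lemma B.4.** *The main cluster of a probe has $\kappa=Kz$, where $z$ is the output of the clamp in state $s$.*

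*Proof.* Let $b,c$ belong to the main cluster, and put $\psi=\langle e,b+c-b^*-c^*\rangle$. By (5) and (6),
$$\psi=\mu(g\chi+hs_t-3)-\gamma\,(b+c-\hat b-\hat c)_2 ,$$
where the subscript denotes the second coordinate.

**1.** Outside the tie, the last term has absolute value at most $2\gamma\lambda_t\le\mu/2$. So $\psi\ge\mu/2$ if $z=1$, and $\psi\le-\mu/2$ if $z=0$.

**2.** In the tie, $c=\hat c$, and the probe and helper share the points $q^+$ and $q^\circ$. These differ only in height. By (3), the higher point belongs to the cluster with the higher sum.

The two sites have equal height. By (4), (5) and (8),
$$|\tilde S(p)_2|\le2\lambda_t,\qquad|\tilde S(p^\circ)_2-(s_u-\tfrac12)Q^2\lambda_t|\le\lambda_t .$$
Hence the probe has the lower point exactly when $s_u=1$. This gives $\psi=(z-\frac12)\gamma\varepsilon\lambda_i$.

**3.** In both cases $\psi$ has the sign of $z-\frac12$, and
$$|\psi|\ge Q^{-32}\lambda_t/24>24Q^{-33}\lambda_t\ge\tfrac LK\|e\|^2 .$$
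Apply (3) for the cloud $A$ to the main cluster and the cluster with ladder index $\kappa'\ne\kappa$. We obtain
$$(\kappa-\kappa')\Big(\psi+(\kappa-\kappa')\tfrac LK\|e\|^2\Big)\ge0 .$$
If $z=1$ and $\kappa<K$, this fails for $\kappa'=\kappa+1$. If $z=0$ and $\kappa>0$, it fails for $\kappa'=\kappa-1$. ∎

### B.4 Proof of Proposition B.1

**1.** We show that $s$ is stable. Fix a bit $x$ of either direction, and let $\Delta$ denote $\Delta b$ or $\Delta c$ accordingly. Permute the points of its strip so that every main cluster receives its reference point for the value $1-s_x$. Both assignments are tight, so by Lemma B.2 the terms $\Lambda p$ cancel in (1). What remains is
$$(1-2s_x)\sum_{p\text{ on the loop of }x}\langle\tilde S(p),\Delta(p)\rangle+\mathcal E\le0. \tag{9}$$
Here $\mathcal E=0$ for a vertical bit. For a horizontal bit, $\mathcal E=-\sum\langle\tilde S(p),\eta(p)\rangle$ accounts for undoing the exchanges in its strip. At probes and helpers we have $|\tilde S(p)_2|\le\lambda_u$. So (4) gives $|\mathcal E|\le2N\lambda_x^2$.

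**2.** We evaluate the sum in (9) using (8). Note that $\lambda_t\le\lambda_x$ for every clamp involving $x$.

* *Offsets.* They contribute $\theta_x$, and an error of at most $\lambda_x^2$ at each helper on the loop.
* *Ladders.* By Lemma B.4 and (5), a ladder contributes $\pm gWz$ to its horizontal bit and $hWz-z\gamma L\lambda_t$ to $t$. These are the clamp forces, up to an error of at most $\lambda_x^2$.
* *The bit's own displacement.* It contributes at most $\|\Delta(p)\|^2\le2\lambda_x^2$ per site.
* *Crossing loops.* A crossing loop contributes $\langle\Delta b(p),\Delta c(p)\rangle$ times the value of its bit. For a link into $x$, this is the link force. For a link out of $x$, it is at most $\lambda_x^2$ in absolute value. At a probe and its two neighbours on the horizontal loop, it is at most $\lambda_t^2$ in absolute value, by (4) and (5). At all other crossings $\Delta b$ is horizontal and $\Delta c$ is vertical, so it vanishes.
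* *Exchanges.* By (4) and (5), $|\langle\eta(p),\Delta(p)\rangle|\le\lambda_x^2$.

The error per site is at most $6\lambda_x^2$, and a loop has at most $12N$ sites. Hence (9) implies
$$(1-2s_x)\Phi_x(s)\le74N\lambda_x^2<w_x .$$
This is stability at $x$.

**3.** For a horizontal bit $i$, let $p=(0,5i-2)$, and put
$$P_i^0=\Lambda p+o(p),\qquad P_i^1=P_i^0+\Delta b(p).$$
The two points are at least $\lambda_i/2$ apart. By (8), the cluster at $p$ has sum $P_i^{s_i}$. By (7), all other sums are at distance at least $\Lambda/2$ from both points.

The construction uses polynomially many rational points, each of polynomial bit length. ∎

## C Proofs

### C.1 Proof of Theorem 3.1

A solution of Problem 1 solves Problem 2, and a solution of Problem 2 solves Problem 3. It suffices to show that Problem 1 is in PLS and Problem 3 is PLS-hard.

**1.** Consider local search over multiple alignments that maximizes $\|\mathbf S\|^2$ and changes one representation at a time. An improving move, if there is one, is found by solving $n$ assignment problems. So this search problem is in PLS.

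At a local optimum, $\langle\mathbf X_i'-\mathbf X_i,\mathbf S-\mathbf X_i\rangle\le0$ for all $\mathbf X_i'\in X_i$. By (2), each $\mathbf X_i$ is then the unique representation closest to $\mathbf M=\mathbf S/n$. It remains closest to all $\mathbf Z$ near $\mathbf M$. For such $\mathbf Z$, the Fréchet function equals $\frac1n\sum_i\|\mathbf X_i-\mathbf Z\|^2$, which is minimal at $\mathbf M$. Thus $\mathbf M$ represents a local minimum of $F_n$.

**2.** Take a LocalOpt instance, padded so that $d\ge n$. Apply Propositions A.2 and B.1. Write the three clouds as matrices, and add zero columns and zero matrices to obtain $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb Q^{\ell\times m}$. Let $\bar{\mathbf Y}_i$ be the matrix each of whose rows is the average row of $\mathbf Y_i$. Put
$$\mathbf X_i=\frac1\ell\mathbf 1_\ell\mathbf 1_m^{\mathsf T}+\frac{\mathbf Y_i-\bar{\mathbf Y}_i}{2\ell T}.$$
These matrices are non-negative with column sums one, so they represent partitions.

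Condition (1) is unaffected by the padding and by a common positive factor. It is also unaffected by translating a cloud, because $\mathbf P\mathbf Y_i-\mathbf Y_i$ has zero column sums. Hence every stationary partition comes from a stationary alignment of $A,B,C$. Up to a known translation and the padding, it is represented by $\mathbf S/(2n\ell T)$.

**3.** A solution of Problem 3 therefore gives the rows of such an $\mathbf S$, in some order, each with error at most
$$2nT\ell^{-3}\le2nQ^{R-44}<Q^{R-9}/4 .$$
Let $i$ be a designated bit, so that $\lambda_i=Q^{R-9}$. By Proposition B.1, exactly one of $P_i^0,P_i^1$ is at distance less than $\lambda_i/4$ from one of the approximate rows, namely $P_i^{s_i}$. We can thus read the designated bits of a stable state. By Proposition A.2, they solve the instance. ∎

### C.2 Proof of Proposition 3.2

**1.** For any alignment and any $\mathbf Z$,
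$$\frac1n\sum_i\|\mathbf X_i-\mathbf Z\|^2=\frac1{2n^2}\sum_{i,j}\|\mathbf X_i-\mathbf X_j\|^2+\|\mathbf S/n-\mathbf Z\|^2. \tag{10}$$
So the mean of an alignment that minimizes all pairwise distances is a global minimum of $F_n$; compare [10, Theorem 4.1]. For $n\le2$, one assignment problem gives such an alignment. For $m=1$, sorting every column gives one.

**2.** By (10), a step of length $\beta$ lowers $F_n$ by at least $\beta^2$. The second claim follows from $0\le F_n\le2m$.

**3.** On hard partitions, all entries after the first step are multiples of $1/n$. Any later step shorter than $1/n$ has length zero, and the iterate is then stationary. Now apply Part 2. ∎

### C.3 Proof of Corollary 4.2

Membership in PLS follows as in Section C.1. At a local minimum, fix representations in optimal position. The quadratic (10) bounds the objective from above and agrees with it at that point. The point therefore minimizes the quadratic, so it is the mean of a stationary alignment. This is the argument of [10]. Propositions A.2 and B.1 now give the hardness. ∎

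### C.4 Proof of Corollary 4.3

**1.** Let $H=100T$. Raise the three clouds of Proposition B.1 by $H$, $2H$ and $4H$ to obtain three diagrams. Let $Y$ be a local minimum, and fix an optimal partial matching from $Y$ to each diagram.

Every input point is matched. Otherwise, let $h$ be the height of an unmatched point, and add to $Y$ a point directly below it at a small height $\beta$. The sum of the three squared distances changes by at most $3\beta^2-2h\beta<0$, a contradiction.

**2.** For $y\in Y$, let $I(y)\subseteq\{1,2,3\}$ be the set of diagrams in which $y$ has a partner. The point $y$ minimizes its own cost with the matchings fixed. Hence $I(y)$ is nonempty, and
$$|y_1|\le T,\qquad\big|y_2-\tfrac H3\,\omega(y)\big|\le T,\qquad\text{where }\ \omega(y)=\sum_{i\in I(y)}2^{i-1}.$$

**3.** Suppose some point has fewer than three partners. Among such points choose $y'$ with $\omega(y')$ largest, and let $i\notin I(y')$. Fewer than $\ell$ points have three partners. So some point $x$ of diagram $i$ is matched to a point $y$ with fewer than three partners. Since $I(y)\ne I(y')$, we have $\omega(y)<\omega(y')$, and thus $y'_2-y_2\ge31T$.

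Matching $x$ to $y'$ instead of $y$ changes the cost by
$$(x_1-y_1')^2-(x_1-y_1)^2-2x_2(y_2'-y_2)\le4T^2-2\cdot99T\cdot31T<0 .$$
This contradicts the optimality of the matching.

**4.** All three matchings are therefore perfect, and $Y$ is the mean of a stationary alignment of the raised clouds. Translations preserve stationarity, so Propositions A.2 and B.1 yield a solution of the LocalOpt instance. ∎
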